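\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Extending the Constraint Mapping]{Extending the Constraint Mapping of an Inverse Quasi-Variational Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the extension of set-valued mappings with closed and convex values in $\R^n$ whose metric projections are Lipschitz in the argument, uniformly in the projected point. This is the standing assumption in the stability theory of neural networks for inverse quasi-variational inequalities. For $n\ge5$ and for every finite subset of any metric space, we identify the exact worst-case factor by which an extension increases the Lipschitz constant. It is the factor achieved by Minkowski averaging of the given sets, so that the compact convex subsets of $\R^5$ are as bad a target for Lipschitz extension as any convex subset of any Banach space. For mappings defined on subsets of $\R^n$, the factor equals one only when $n=1$, and it lies between $(n/2\pi)^{1/4}-1$ and $7\sqrt n$. We also prove that the factor is bounded over all metric domains if and only if $n\le2$. Finally, we apply these results to the network and give an example consisting of four segments.
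\end{abstract}

\maketitle

\section{Introduction}
\label{Sec:1}

We equip $\R^n$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\CC_n$ be the family of its nonempty, closed and convex subsets, let $\KK_n$ consist of the compact ones, and let $P_C$ be the nearest point projection onto $C\in\CC_n$. Given $f:\R^n\to\R^n$ and $\Phi:\R^n\to\CC_n$, the {\em inverse quasi-variational inequality problem} (IQVIP) asks for a point $x^*$ with
\begin{equation}\label{IQVIP}
f(x^*)\in\Phi(x^*)\quad\text{and}\quad\langle x^*,y-f(x^*)\rangle\ge0\quad\forall y\in\Phi(x^*).
\end{equation}
In road pricing \cite{AGM}, $x$ is a vector of tolls, $f(x)$ describes the resulting flows, and $\Phi(x)$ describes the flows which are acceptable under these tolls.

Dey and Reich \cite{DR} proposed solving \eqref{IQVIP} with the neural network
\begin{equation}\label{NN}
\dot x=\lambda(t)\{P_{\Phi(x)}(f(x)-\alpha x)-f(x)\},
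\end{equation}
where $\alpha>0$ and $\lambda(t)>0$. Their stability theorem assumes that
\begin{equation}\label{PC}
\|P_{\Phi(x)}(z)-P_{\Phi(x')}(z)\|\le\kappa\|x-x'\|\quad\forall x,x',z\in\R^n,
\end{equation}
and its hypotheses force $\kappa$ to be smaller than the strong monotonicity constant of $f$. Condition \eqref{PC} comes from the theory of quasi-variational inequalities (see, for instance, \cite{NeS}). For the discretization of \eqref{NN}, Dey and Reich treated only {\em moving sets} $\Phi(x)=s(x)+\Omega$ and asked about more general mappings. Linear convergence under \eqref{PC} and suitable restrictions on the parameters has since been proved, also for second order methods (see \cite{HTV} and references therein).

We compare these two classes of mappings in a different respect. Condition \eqref{PC} concerns all $x\in\R^n$, whereas the acceptable flows may have been specified only for certain tolls. This suggests the following question.

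\smallskip
{\em If \eqref{PC} holds for $x,x'$ in a set $A$, can $\Phi$ be extended from $A$ to the whole space, and by what factor must $\kappa$ grow?}
\smallskip

For a moving set with bounded $\Omega$, the best $\kappa$ is the Lipschitz constant of $s$, so nothing is lost, by Kirszbraun's theorem \cite{Kir}. In general, the obvious method is to form Minkowski averages $\sum_a\mu_x(a)\Phi(a)$ with weights which do not depend on $\Phi$. This makes no use of the Euclidean geometry of the sets, and one might expect to do much better. Our main result, Theorem \ref{Thm:main}, states that for sets in $\R^n$ with $n\ge5$, and for every finite subset $A$ of any metric space, no method has a better worst-case factor than the best such average. It follows that for subsets of $\R^n$ the loss is at least $(n/2\pi)^{1/4}-1$. On the other hand, the loss for planar sets is bounded by an absolute constant, whatever the domain.

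We now describe the closest earlier work. On $\KK_n$, the distance implicit in \eqref{PC} turns out to be the Demyanov, or Pli\'s, metric \cite{DKRV}. Selections and the stability of extremal problems in this metric were studied in \cite{LR,Bal}, but we know of no work on its extension constants. The Hausdorff metric behaves quite differently: for it, mappings with bounded convex values extend with a loss independent of the domain and of the dimension (see \cite{Lin}, \cite[Chapter 1]{BL} and the recent paper \cite{Hyp}). Extension by averaging is a classical tool for Banach space valued mappings \cite{JLS,LN}, and the weights we use are those of Ohta \cite{Oht} and of Ambrosio and Puglisi \cite{AP}. For Banach space valued mappings on subsets of $\R^m$, an upper bound of order $\sqrt m$ is due to Lee and Naor (see \cite{LN,Nao}), and a lower bound of order $m^{1/4}$ to Mendel and Naor \cite[Theorem 1.17]{MN}. The latter uses a Banach space constructed for the purpose. What is new here is that every such obstruction occurs, with no loss in the constant, among the convex subsets of $\R^5$.

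Section \ref{Sec:2} contains definitions and known tools. In Section \ref{Sec:3} we construct extensions, and in Section \ref{Sec:4} we prove their optimality for $n\ge5$. Section \ref{Sec:5} deals with the dependence on the dimensions, and Section \ref{Sec:6} with the network \eqref{NN}. Section \ref{Sec:7} gives an example and Section \ref{Sec:8} concludes the paper.

\section{Preliminaries}
\label{Sec:2}

Throughout, $(X,d)$ is a metric space and $A$ is a nonempty subset of $X$. We write $\Lip(h)$ for the Lipschitz constant of $h$ and $t_+$ for $\max\{t,0\}$. The support function of $C\in\CC_n$ is $\sigma_C(v)=\sup_{c\in C}\langle c,v\rangle$. Support functions are exactly the proper, lower semicontinuous and sublinear functions, and $\sigma_C$ is finite everywhere if and only if $C\in\KK_n$.

\begin{definition}
For $C,C'\in\CC_n$, put
\[
D(C,C')=\sup_{z\in\R^n}\|P_C(z)-P_{C'}(z)\|\in[0,\infty].
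\]
The Lipschitz constant of $\Phi:A\to\CC_n$ with respect to $D$ is denoted by $\kappa(\Phi)$. We let $e_n(X,A)$ be the infimum of all $E\ge1$ such that every $\Phi:A\to\CC_n$ with $\kappa(\Phi)<\infty$ has an extension $\Psi:X\to\CC_n$ with $\kappa(\Psi)\le E\kappa(\Phi)$. Finally, $e_n(X)=\sup_Ae_n(X,A)$.
\end{definition}

\begin{definition}[see \cite{Oht,AP}]
Let $A$ be finite. A {\em system of weights with constant $K$} is a family $(\mu_x)_{x\in X}$ of probability measures on $A$ such that $\mu_a=\delta_a$ for $a\in A$ and
\begin{equation}\label{weights}
\Big|\sum_{a\in A}\big(\mu_x(a)-\mu_{x'}(a)\big)p(a)\Big|\le K\Lip(p)\,d(x,x')
\end{equation}
for all $p:A\to\R$ and $x,x'\in X$. We let $W(X,A)$ be the least such $K\ge1$, and $W(X)$ the supremum of $W(X,A)$ over all finite $A$.
\end{definition}

A Lipschitz partition of unity shows that $W(X,A)$ is finite, and the least constant exists by Tychonoff's theorem.

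\begin{remark}\label{rem:convex}
Inequality \eqref{weights} says that $x\mapsto\mu_x$ is $K$-Lipschitz for the Kantorovich transportation distance. Averaging with these weights extends any mapping from $A$ into a convex subset of a Banach space with loss at most $K$. Conversely, the probability measures on $A$ form a convex subset of a normed space. Hence $W(X,A)$ is the worst extension factor among all convex subsets of all Banach spaces.
\end{remark}

We use the following three results. The last two are needed only for Theorem \ref{Thm:low}(3).

\begin{theorem}[Kirszbraun \cite{Kir}]\label{Thm:Kir}
A Lipschitz mapping from a subset of $\R^m$ into $\R^n$ extends to $\R^m$ with the same Lipschitz constant.
\end{theorem}

\begin{theorem}[Lindenstrauss \cite{Lin}; see \cite{BL}]\label{Thm:Lin}
If there is a $K$-Lipschitz retraction of a finite dimensional normed space onto a linear subspace, then there is a linear projection onto this subspace of norm at most $K$.
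\end{theorem}

\begin{theorem}[Naor and Schechtman \cite{NS}]\label{Thm:NS}
Every embedding into $L_1$ of the probability measures on $\{0,\dots,j\}^2\subset\R^2$, with the transportation distance, has distortion at least $c\sqrt{\log j}$, where $c>0$ is absolute.
\end{theorem}

The idea of linearizing with an invariant mean is also classical (see \cite[Chapter 7]{BL}). Let $\Lambda$ be a lattice of full rank in $\R^m$ and let $\mathfrak m$ be an invariant mean on $\Lambda$, that is, a positive, translation invariant linear functional on $\ell_\infty(\Lambda)$ with $\mathfrak m(1)=1$. For a Lipschitz function $h$ on $\R^m$ or on $\Lambda$, put
\[
\bar h(y)=\mathfrak m_\zeta\big(h(y+\zeta)-h(\zeta)\big).
\]

\begin{lemma}\label{lem:mean}
The function $\bar h$ is the sum of a linear function and a $\Lambda$-periodic function. If $\sum_ic_i=0$, then $\sum_ic_i\bar h(y_i)=\mathfrak m_\zeta\big(\sum_ic_ih(y_i+\zeta)\big)$.
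\end{lemma}

\begin{proof}
Invariance gives $\bar h(y+\zeta')=\bar h(y)+\bar h(\zeta')$ for $\zeta'\in\Lambda$. Thus $\bar h$ agrees on $\Lambda$ with a linear function $\ell$, and $\bar h-\ell$ is periodic. The second assertion follows from the linearity of $\mathfrak m$.
\end{proof}

Given $k\in C_c^\infty(\R^m)$ and $H>0$, define the {\em homogenization} of $k$ by $\hat k(v,t)=(t/H)k(Hv/t)$ for $t>0$ and $\hat k(v,t)=0$ for $t\le0$. This function is continuous and positively homogeneous on $\R^{m+1}$, it is smooth away from the origin, and $\hat k(\cdot,H)=k$.

\begin{lemma}\label{lem:hom}
We have
\begin{equation}\label{hom}
\Lip(\hat k)\le\Lip(k)+H^{-1}\sup_v|k(v)-\langle v,\nabla k(v)\rangle|.
\end{equation}
If $N$ is a norm on $\R^{m+1}$ induced by an inner product, then $\hat k+MN$ is convex for all sufficiently large $M$.
\end{lemma}

\begin{proof}
For $t>0$ and $v'=Hv/t$, the gradient of $\hat k$ at $(v,t)$ has components $\nabla k(v')$ and $H^{-1}(k(v')-\langle v',\nabla k(v')\rangle)$. This gives \eqref{hom}. At a unit vector $z$, the Hessians of $\hat k$ and $N$ both annihilate $z$. On $z^\perp$, the first is bounded and the second is positive definite, uniformly in $z$. So for large $M$, the function $\hat k+MN$ is convex on every segment which avoids the origin, and by continuity on every segment.
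\end{proof}

\section{Existence of extensions}
\label{Sec:3}

In this section we extend $\Phi$ by Minkowski averaging. We first express $D$ in terms of support functions. For compact sets, the following elementary lemma identifies $D$ with the Demyanov metric.

\begin{lemma}\label{lem:iso}
Let $C,C'\in\CC_n$ and $0\le r<\infty$. Then $D(C,C')\le r$ if and only if $\sigma_C$ and $\sigma_{C'}$ are finite on the same set and $\sigma_C-\sigma_{C'}$ is $r$-Lipschitz there.
\end{lemma}

\begin{proof}
For $t>0$, the function
\[
\sigma_C^t(v)=\max_{c\in C}\Big(\langle c,v\rangle-\frac t2\|c\|^2\Big)=\frac{\|v\|^2}{2t}-\frac t2\dist(v/t,C)^2
\]
has gradient $P_C(v/t)$, and it increases to $\sigma_C(v)$ as $t\downarrow0$. If $D(C,C')\le r$, then $\sigma_C^t-\sigma_{C'}^t$ is $r$-Lipschitz, and its value at the origin tends to zero. Letting $t\downarrow0$, we obtain the stated condition.

Conversely, fix $z$ and put $c=P_C(z)$, $c'=P_{C'}(z)$, $v=z-c$ and $v'=z-c'$. Then $\sigma_C(v)=\langle c,v\rangle$ and $\sigma_{C'}(v')=\langle c',v'\rangle$ are finite. Since $v'-v=c-c'$,
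\begin{align*}
r\|c-c'\|&\ge(\sigma_C-\sigma_{C'})(v')-(\sigma_C-\sigma_{C'})(v)\\
&\ge\langle c-c',v'-v\rangle=\|c-c'\|^2.\qedhere
\end{align*}
\end{proof}

In particular, if $\kappa(\Phi)<\infty$, then all the functions $\sigma_{\Phi(a)}$ are finite on one and the same convex cone, which we denote by $Q$. If one value of $\Phi$ is compact, then so are all the others.

\begin{theorem}\label{Thm:upper}
For every $n\ge1$ and every finite $A\subset X$, we have $e_n(X,A)\le W(X,A)$. Moreover, $e_n(X)$ is the supremum of $e_n(X,A)$ over finite sets $A$. Consequently, $e_n(X)\le W(X)$.
\end{theorem}

\begin{proof}
Take weights with constant $K=W(X,A)$ and let $\Psi(x)$ be the closure of $\sum_a\mu_x(a)\Phi(a)$. Then $\Psi$ extends $\Phi$. The function $\sigma_{\Psi(x)}$ equals $\sum_a\mu_x(a)\sigma_{\Phi(a)}$ on $Q$ and is infinite elsewhere. For $v,v'\in Q$, Lemma \ref{lem:iso} shows that $p(a)=\sigma_{\Phi(a)}(v)-\sigma_{\Phi(a)}(v')$ satisfies $\Lip(p)\le\kappa(\Phi)\|v-v'\|$. By \eqref{weights} and Lemma \ref{lem:iso} again, $\kappa(\Psi)\le K\kappa(\Phi)$.

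Now let $A$ be arbitrary, fix $a_0\in A$, and suppose that $E>e_n(X,B)$ for every finite $B$. For finite $B$ with $a_0\in B\subset A$, choose an extension $\Psi_B$ of $\Phi|_B$ with $\kappa(\Psi_B)\le E\kappa(\Phi)$. The functions $\sigma_{\Psi_B(x)}-\sigma_{\Phi(a_0)}$ vanish at the origin and are $E\kappa(\Phi)d(x,a_0)$-Lipschitz on $Q$. By Tychonoff's theorem, along a subnet they converge pointwise, for every $x$, to a Lipschitz function $\phi_x$. Extend $\phi_x$ continuously to $\R^n$. Then $\sigma_{\Phi(a_0)}+\phi_x$ is lower semicontinuous, and it is sublinear as a pointwise limit of sublinear functions. It is therefore the support function of a set $\Psi(x)$. The mapping $\Psi$ extends $\Phi$, and $\kappa(\Psi)\le E\kappa(\Phi)$ by Lemma \ref{lem:iso}.
\end{proof}

\section{Optimality of Minkowski averaging}
\label{Sec:4}

In this section we prove our main result.

\begin{theorem}\label{Thm:main}
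Let $n\ge5$ and let $A$ be a nonempty finite subset of a metric space $X$. Then
\[
e_n(X,A)=W(X,A).
\]
This remains true if only compact values are allowed in the definition of $e_n(X,A)$. In particular, $e_n(X)=W(X)$.
\end{theorem}

The inclusion $\KK_5\subset\KK_n$ preserves $D$. Projecting compact sets orthogonally onto $\R^5$ restricts their support functions, so it does not increase $D$. Thus it suffices to consider $n=5$. For the rest of this section we fix $X$, a finite set $A\subset X$ and a number $E\ge1$ such that
\begin{equation}\label{H}
\text{every $\Phi:A\to\KK_5$ extends to $\Psi:X\to\KK_5$ with $\kappa(\Psi)\le E\kappa(\Phi)$.}
\end{equation}
We have to construct a system of weights with constant $E$.

The plan is as follows. Adding the same function to all the support functions does not change their distances. We use this freedom to pass from convex functions to functions which are convex only along prescribed segments. A periodic function which is convex on a line in a lattice direction is constant on it. Periodic families of lines therefore act as wires, with which we reproduce an arbitrary finite ordered metric space. A final averaging yields the weights.

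\begin{lemma}\label{lem:flat}
Let $\delta,\varepsilon>0$. For $i=1,\dots,j$, let $J_i$ be a compact segment in the hyperplane $\{v\in\R^4:v_4=i\delta\}$, and let $U_i\subset\R^4$ be an open convex set containing $J_i$. Suppose that the functions $k_a\in C_c^\infty(\R^4)$, $a\in A$, are convex on every $U_i$. Then there are $H>0$, sets $C_a\in\KK_5$ and a function $g:\R^4\to\R$, constant on each $J_i$, such that for all $a,b\in A$,
\[
\sigma_{C_a}(\cdot,H)=k_a+g\quad\text{and}\quad D(C_a,C_b)\le\Lip(k_a-k_b)+\varepsilon.
\]
\end{lemma}

\begin{proof}
By \eqref{hom}, we can fix $H$ so that $\Lip(\hat k_a-\hat k_b)\le\Lip(k_a-k_b)+\varepsilon$ for all $a,b$. Choose thin solid ellipsoids
\[
\mathcal E_i=\{v:\|B_i(v-c_i)\|\le1\},\qquad J_i\subset\mathcal E_i\subset U_i,
\]
where the matrices $B_i$ are invertible. On $\R^5=\R^4\times\R$, define
\begin{align*}
N_i(v,t)&=\big(\|B_i(v-tc_i/H)\|^2+(t/H)^2\big)^{1/2},\\
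\phi_i(v,t)&=\big(N_i(v,t)-\sqrt2\,t/H\big)_+,\\
\ell_i(v,t)&=2iv_4/\delta-i^2t/H.
\end{align*}
Each $N_i$ is a norm induced by an inner product. The function $\phi_i$ is sublinear, and its zero set is the closed cone $Q_i$ generated by $\mathcal E_i\times\{H\}$. Choose $\gamma>0$ such that $\gamma\phi_i\le1$ on $J_l\times\{H\}$ for all $i$ and $l$, and consider the sublinear function
\[
\phi=\max_i(\ell_i+\gamma\phi_i).
\]
On $J_l\times\{H\}$ we have $\ell_i=l^2-(i-l)^2$ and $\phi_l=0$. Hence $\phi=l^2$ there.

By Lemma \ref{lem:hom}, there is $M>0$ such that $\hat k_a+M\gamma N_i$ is convex for all $a$ and $i$. We claim that $\hat k_a+M\phi$ is convex. On the open complement of $\bigcup_iQ_i$, it is the maximum over $i$ of the convex functions
\[
\hat k_a+M\gamma N_i+M(\ell_i-\sqrt2\,\gamma t/H).
\]
A nonzero point of $Q_i$ lies in the open convex cone generated by $U_i\times\{H\}$. On this cone $\hat k_a$ is convex, being the perspective of a convex function, and hence so is $\hat k_a+M\phi$. Thus $\hat k_a+M\phi$ is convex near every nonzero point, and the claim follows by continuity.

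Let $C_a$ be the set with support function $\hat k_a+M\phi$, and put $g=M\phi(\cdot,H)$. The estimate for $D(C_a,C_b)$ follows from Lemma \ref{lem:iso}.
\end{proof}

In the next lemma the segments are allowed to cross and to overlap.

\begin{lemma}\label{lem:segments}
Assume \eqref{H}. Let $I_1,I_2,\dots$ be nondegenerate compact segments in $\R^3$. Let $h_a:\R^3\to\R$, $a\in A$, be bounded Lipschitz functions which are convex on every $I_i$ and satisfy $\Lip(h_a-h_b)\le d(a,b)$. Then there are Lipschitz functions $\tilde h_x:\R^3\to\R$, $x\in X$, convex on every $I_i$, such that $\tilde h_a=h_a$ on $\bigcup_iI_i$ for $a\in A$, and
\[
\Lip(\tilde h_x-\tilde h_{x'})\le E\,d(x,x')\quad\forall x,x'\in X.
\]
\end{lemma}

\begin{proof}
Fix $j\in\mathbb N$ and put $\varepsilon=\delta=1/j$. Let $\tau>0$ be so small that $4\tau<\delta$, that $\delta/(\delta-4\tau)\le1+\varepsilon$, and that $I_1,\dots,I_j$ are longer than $4\tau$. For $i\le j$, let $V_i$ be the open $2\tau$-neighborhood of $I_i\times\{i\delta\}$ in $\R^4$, and define
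\[
r(y,s)=P_{I_i}(y)\quad\text{for }(y,s)\in V_i.
\]
The mapping $r$ is nonexpansive on each $V_i$. If $v$ and $v'$ belong to different sets $V_i$, then $\|v-v'\|\ge\delta-4\tau$ and $\|r(v)-r(v')\|\le\|v-v'\|+4\tau$. Hence $r$ is $(1+\varepsilon)$-Lipschitz. We extend it to $r:\R^4\to\R^3$ by Theorem \ref{Thm:Kir}.

Shorten $I_i$ by $2\tau$ at each end to obtain $I_i'$, and put $J_i=I_i'\times\{i\delta\}$. On the open $2\tau$-neighborhood of $J_i$, the mapping $r$ is affine and takes its values in $I_i$. So $h_a\circ r$ is convex there. Convolve all the functions $h_a\circ r$ with one smooth probability density supported in the ball of radius $\tau$ about the origin. The resulting functions are bounded, smooth, and convex on the open $\tau$-neighborhood $U_i$ of each $J_i$. Multiply them by one cutoff function $\chi\in C_c^\infty(\R^4)$ with $0\le\chi\le1$ and $\chi=1$ on $\bigcup_iU_i$. If the gradient of $\chi$ is small enough, then the products $k_a$ satisfy $|k_a|\le\sup|h_a|$ and
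\begin{gather}
\Lip(k_a-k_b)\le(1+2\varepsilon)d(a,b),\qquad\Lip(k_a)\le2\Lip(h_a)+1,\label{ka}\\
|k_a(y,i\delta)-h_a(y)|\le\tau\Lip(h_a)\quad\forall y\in I_i'.\label{kb}
\end{gather}

Lemma \ref{lem:flat} now provides $H$, $g$ and sets $C_a$ with $D(C_a,C_b)\le(1+3\varepsilon)d(a,b)$. Extend this family to $(C_x)_{x\in X}$ by \eqref{H}. For $x\notin A$, let $k_x$ be $\sigma_{C_x}(\cdot,H)-g$ minus its value at the origin. Since $g$ is constant on each $J_i$, every $k_x$ is convex on each $J_i$. By Lemma \ref{lem:iso},
\begin{equation}\label{kc}
\Lip(k_x-k_{x'})\le(1+3\varepsilon)E\,d(x,x')\quad\forall x,x'\in X.
\end{equation}

Let $j\to\infty$. For each $x$, the functions $k_x$ are bounded at the origin, and by \eqref{ka} and \eqref{kc} they have a common Lipschitz constant. Along a subnet they converge for every $x$, pointwise and hence locally uniformly. Let $\tilde h_x$ be the restriction of the limit to $\R^3\times\{0\}$. For fixed $i$ we have $i\delta\to0$ and $\tau\to0$. Therefore $\tilde h_x$ is convex on $I_i$, and the other assertions follow from \eqref{kb} and \eqref{kc}.
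\end{proof}

\begin{lemma}\label{lem:order}
Assume \eqref{H} and let $\varepsilon>0$. Let $(G,\rho)$ be a finite metric space with a partial order $\preceq$. Suppose that $u_a:G\to\R$, $a\in A$, are nondecreasing and that $\Lip(u_a-u_b)\le d(a,b)$. Then this family extends to a family $(u_x)_{x\in X}$ of nondecreasing functions on $G$ with
\[
\Lip(u_x-u_{x'})\le(1+\varepsilon)E\,d(x,x')\quad\forall x,x'\in X.
\]
\end{lemma}

\begin{proof}
Label the points of $G$ by $1,\dots,\nu$. We may assume that $\nu\ge2$. Let $\Delta$ be the diameter of $G$, choose $T>2\Delta$ with $2\Delta/T\le\varepsilon$, and put $\Lambda=\nu T\Z^3$. Write $|s|_*=\dist(s,\nu T\Z)$ and, for distinct $p,q\in G$, define
\[
b_p(s)=\Big(1-\frac{|s-pT|_*}{T}\Big)_+,\qquad
\theta_{pq}(s)=\Big(1-\frac{|s-qT|_*}{\rho(p,q)}\Big)_+.
\]
The functions $b_p$ form a partition of unity on $\R$. For given $p$ and $s$, at most one of the numbers $\theta_{pq}(s)$ is nonzero. To each $u:G\to\R$ we associate, linearly, the $\Lambda$-periodic function
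\begin{equation}\label{hu}
h^u(y)=\sum_pb_p(y_3)\Big[u(p)+\sum_{q\ne p}\theta_{pq}(y_1)b_q(y_2)\big(u(q)-u(p)\big)\Big].
\end{equation}
Each square bracket lies between $\min u$ and $\max u$. Almost everywhere we have $|\partial_1h^u|\le\Lip(u)$, while $|\partial_2h^u|$ and $|\partial_3h^u|$ are at most $\Delta\Lip(u)/T$. Hence
\begin{equation}\label{hulip}
\Lip(h^u)\le(1+\varepsilon)\Lip(u).
\end{equation}

Let $\Gamma_p$ be the union of the lines
\begin{gather*}
\R\times\{pT\}\times\{pT\},\qquad\{pT\}\times\{pT\}\times\R,\\
\{qT\pm\rho(p,q)\}\times\R\times\{pT\}\quad(q\ne p).
\end{gather*}
The first line meets all the others. We claim that $h^u=u(p)$ on $\Gamma_p$. On the second line, every square bracket in \eqref{hu} equals $u(p)$. On the remaining lines, only the term with index $p$ is present and its inner sum vanishes. Indeed, for all $q'\ne p$, we have $b_{q'}(y_2)=0$ on the first line and $\theta_{pq'}(y_1)=0$ on the lines of the third kind.

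For $p\ne q$, consider the points
\[
z_{pq}=(qT,qT,pT)\in\Gamma_q,\qquad z_{pq}^\pm=(qT\pm\rho(p,q),qT,pT)\in\Gamma_p.
\]
On the segment $[z_{pq}^-,z_{pq}^+]$, whose midpoint is $z_{pq}$, we have
\[
h^u(y)=u(p)+\theta_{pq}(y_1)(u(q)-u(p)).
\]
So $h^u$ is convex on this segment whenever $u(q)\le u(p)$.

Form a countable $\Lambda$-invariant family of segments as follows. Take an increasing sequence of segments exhausting each of the above lines, the segments $[z_{pq}^-,z_{pq}^+]$ with $q\prec p$, and all their translates by $\Lambda$. By \eqref{hulip}, Lemma \ref{lem:segments} applies to the functions $h^{u_a}/(1+\varepsilon)$. After multiplying by $1+\varepsilon$, we obtain Lipschitz functions $h_x$ which are convex on all these segments, agree on them with $h^{u_x}$ when $x\in A$, and satisfy $\Lip(h_x-h_{x'})\le(1+\varepsilon)E\,d(x,x')$.

By Lemma \ref{lem:mean}, $\bar h_x$ is convex on each line of $\Gamma_p$, and hence so is its periodic part. A periodic convex function on $\R$ is constant. Since $\Gamma_p$ is connected, the periodic part of $\bar h_x$ takes a single value $\tilde u_x(p)$ on $\Gamma_p$. Second differences annihilate the linear part, so
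\[
\tilde u_x(p)-\tilde u_x(q)=\mathfrak m_\zeta\Big(\frac{h_x(z_{pq}^++\zeta)+h_x(z_{pq}^-+\zeta)}2-h_x(z_{pq}+\zeta)\Big).
\]
If $q\prec p$, then the right-hand side is nonnegative, and thus $\tilde u_x$ is nondecreasing. Since $\|z_{pq}^\pm-z_{pq}\|=\rho(p,q)$, the same formula gives $\Lip(\tilde u_x-\tilde u_{x'})\le\Lip(h_x-h_{x'})$. For $x=a\in A$, the right-hand side equals $u_a(p)-u_a(q)$. Adding a suitable constant to each $\tilde u_a$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Regard the elements of $\Z^A$ as functions on $A$, ordered pointwise. For $j\in\mathbb N$, put
\[
G_j=\{-j,\dots,j\}^A,\qquad\rho_j(p,q)=\Lip(p-q)+\frac1j\max_{a\in A}|p(a)-q(a)|.
\]
The evaluations $u_a(p)=p(a)$ are nondecreasing, and
\[
|(u_a-u_b)(p)-(u_a-u_b)(q)|\le d(a,b)\Lip(p-q)\le d(a,b)\rho_j(p,q).
\]
Apply Lemma \ref{lem:order} with $\varepsilon=1/j$ and normalize by $u_x(0)=0$. For fixed $x$ and $p$, the numbers $u_x(p)$ stay bounded as $j\to\infty$. Passing to a subnet, we obtain nondecreasing functions $u_x:\Z^A\to\R$ such that $u_a(p)=p(a)$ for $a\in A$ and
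\begin{equation}\label{limit}
|(u_x-u_{x'})(p+q)-(u_x-u_{x'})(q)|\le E\Lip(p)\,d(x,x')
\end{equation}
for all $p,q\in\Z^A$. Taking $x'\in A$, we see that each $u_x$ is Lipschitz.

Now use Lemma \ref{lem:mean} with $\Lambda=\Z^A$. Since $\bar u_x(0)=0$, the function $\bar u_x$ is linear, say $\bar u_x(p)=\sum_a\mu_x(a)p(a)$. Monotonicity gives $\mu_x(a)\ge0$, and clearly $\mu_a=\delta_a$. Averaging \eqref{limit} over $q$, we get \eqref{weights} with $K=E$ for integer-valued $p$. By homogeneity and continuity it holds for all $p$. The choice $p\equiv1$ and $x'\in A$ shows that $\mu_x$ has total mass one. Hence $W(X,A)\le E$. Together with Theorem \ref{Thm:upper}, this proves all the assertions.
\end{proof}

\section{Dependence on the dimension}
\label{Sec:5}

In this section we first vary the dimension of the domain, and then that of the sets. Given Theorem \ref{Thm:main}, the orders of magnitude in the next theorem follow from \cite{LN,MN,Nao}. We include direct proofs with explicit constants. They use two familiar ideas from that literature, smoothing at the scale of the distance to $A$ and an isoperimetric estimate for a net.

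\begin{theorem}\label{Thm:Euclid}
For $m\ge1$ and $n\ge5$,
\[
\Big(\frac m{2\pi}\Big)^{1/4}-1\le e_n(\R^m)=W(\R^m)\le7\sqrt m.
\]
The inequality $e_n(\R^m)\le7\sqrt m$ holds for all $n\ge1$.
\end{theorem}

\begin{proof}
By Theorems \ref{Thm:upper} and \ref{Thm:main}, we only need to estimate $W(\R^m)$. Let $A\subset\R^m$ be finite, let $N:\R^m\to A$ be a Borel choice of a nearest point, and put $r(x)=\dist(x,A)$. Let $\xi$ be a standard Gaussian vector in $\R^m$ and let $\mu_x$ be the law of $N(x+r(x)\xi/\sqrt m)$. If $\Lip(p)\le1$, then $F(x,s)=\mathbb E\,p(N(x+s\xi/\sqrt m))$ is smooth for $s>0$. Differentiation of the Gaussian density gives
\[
\nabla_xF=\frac{\sqrt m}s\,\mathbb E[Y\xi],\qquad\partial_sF=\frac1s\,\mathbb E[Y(\|\xi\|^2-m)],
\]
where $Y=p(N(x+s\xi/\sqrt m))-p(N(x))$. Since $\|N(z)-N(x)\|\le2\|z-N(x)\|$ for all $z$, we have $\mathbb EY^2\le8s^2$ when $s=r(x)$. At such points the Cauchy--Schwarz inequality yields $\|\nabla_xF\|\le\sqrt{8m}$ and $|\partial_sF|\le4\sqrt m$. The bound on $\mathbb EY^2$ also shows that $F(x,r(x))$ is continuous at the points of $A$. This function is therefore $7\sqrt m$-Lipschitz, which proves the upper bound.

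For the lower bound, put $K=W(\R^m)$. Let $A$ be a maximal $1$-separated subset of a closed ball $B$ of radius $R$, and take weights with constant $K$. Every $x\in B$ is within distance one of some $b\in A$. Inequality \eqref{weights} with $x'=b$ and $p=\|\cdot-b\|$ then gives
\begin{equation}\label{moment}
\sum_a\mu_x(a)\|x-a\|\le K+1\quad\forall x\in B.
\end{equation}
Testing \eqref{weights} with functions $p:A\to\{\pm1/2\}$, we obtain $\sum_a|\mu_x(a)-\mu_{x'}(a)|\le2K\|x-x'\|$. So for almost every $x$ we have $\sum_a|\langle\nabla_x\mu_x(a),\xi\rangle|\le2K\|\xi\|$. Taking expectations, we get
\begin{equation}\label{grad}
\sum_a\|\nabla_x\mu_x(a)\|\le K\sqrt{2\pi m}.
\end{equation}
Consider the Lipschitz vector field $V(x)=\sum_a\mu_x(a)V_0(x-a)$, where $V_0(y)=y/\sqrt{1+\|y\|^2}$. We have $\|V_0\|\le1$ and $\operatorname{div}V_0(y)\ge(m-1)/(1+\|y\|)$. By Jensen's inequality, \eqref{moment} and \eqref{grad},
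\[
\operatorname{div}V\ge\frac{m-1}{K+2}-K\sqrt{2\pi m}\quad\text{almost everywhere in }B.
\]
By the divergence theorem, the mean of $\operatorname{div}V$ over $B$ is at most $m/R$. Letting $R\to\infty$, we find that $K(K+2)\ge(m-1)/\sqrt{2\pi m}$. Hence $(K+1)^2\ge\sqrt{m/(2\pi)}$.
\end{proof}

\begin{theorem}\label{Thm:low}
The following assertions hold.
\begin{enumerate}
\item $e_1(X)=1$ for every metric space $X$.
\item There is an absolute constant $c$ such that $e_2(X)\le c$ for every $X$.
\item If $n\ge3$, then $\sup_Xe_n(X)=\infty$, even if only compact values are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c$ denotes absolute constants. In (1) and (2) we may assume, by Theorem \ref{Thm:upper} and scaling, that $A$ is finite and $\kappa(\Phi)=1$. Recall that McShane's formula $x\mapsto\min_a(p(a)+Kd(x,a))$ extends a $K$-Lipschitz function $p$ with the same constant and preserves inequalities between such functions.

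(1) Two intervals at finite distance have the same infinite endpoints, and $D$ is the largest distance between corresponding finite endpoints. It suffices to apply McShane's formula to the finite endpoints.

(2) If the cone $Q$ lies in a line, then after a rotation all the sets $\Phi(a)$ have the form $I\times\R$, and (1) applies. Otherwise, rotate so that $(1,0)\in\operatorname{int}Q$. Let $\Theta$ be the open interval of those $\theta\in(-\pi,\pi)$ for which $(\cos\theta,\sin\theta)\in\operatorname{int}Q$. We identify a positively homogeneous function with its restriction $h(\theta)$ to the unit circle. It is locally convex exactly when $h''+h\ge0$ in the sense of distributions, and its gradient has norm $(h^2+h'^2)^{1/2}$.

Let $h_a$ correspond to $\sigma_{\Phi(a)}$. The functions $\psi_a(\theta)=h_a'(\theta+)+\int_0^\theta h_a$ are nondecreasing on $\Theta$. By Lemma \ref{lem:iso}, $|\psi_a-\psi_b|\le(1+\pi)d(a,b)$ and $|h_a(0)-h_b(0)|\le d(a,b)$. McShane's formula extends these data to nondecreasing functions $\psi_x$ and numbers $h_x(0)$ obeying the same bounds. Put
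\[
h_x(\theta)=h_x(0)\cos\theta+\int_0^\theta\cos(\theta-t)\psi_x(t)\,dt.
\]
This is the unique solution of $h_x'+\int_0^\theta h_x=\psi_x$ with the prescribed value at zero. Hence it is the given function when $x\in A$, it satisfies $h_x''+h_x\ge0$, and
\begin{equation}\label{planar}
|h_x-h_{x'}|+|h_x'-h_{x'}'|\le c\,d(x,x')\quad\text{almost everywhere in }\Theta.
\end{equation}

Suppose that $Q\ne\R^2$ and fix $a\in A$. The homogeneous function corresponding to $h_x-h_a$ is Lipschitz on the convex set $\operatorname{int}Q$, so it extends continuously to the closure of $Q$. Add it to $\sigma_{\Phi(a)}$, keeping the value $+\infty$ outside $Q$. The sum is lower semicontinuous and is convex on $\operatorname{int}Q$. It is convex on $Q$ as well, because $\sigma_{\Phi(a)}(v+(t,0))\to\sigma_{\Phi(a)}(v)$ as $t\downarrow0$ for every $v\in Q$. Thus it is the support function of a set $\Psi(x)$, and $\kappa(\Psi)\le c$ by \eqref{planar}.

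If $Q=\R^2$, then $\psi_x$ is bounded, so $h_x$ and $h_x'$ have one-sided limits at $\pm\pi$. Put
\[
s_x=\frac{h_x(-\pi)-h_x(\pi)}{2\pi},\qquad t_x=\big(h_x'(\pi)-h_x'(-\pi)\big)_+,
\]
and add $s_x\theta+\pi|s_x|+t_x\cos(\theta/2)$ to $h_x$. The new function still satisfies $h''+h\ge0$ on $\Theta$, and in addition $h(\pi)=h(-\pi)$ and $h'(\pi)\le h'(-\pi)$. It is therefore a support function. Since $s_x$ and $t_x$ are $c$-Lipschitz in $x$ and vanish on $A$, this gives the required extension.

(3) As in Section \ref{Sec:4}, it suffices to take $n=3$. Suppose that all mappings with values in $\KK_3$ extend with loss at most $E$. Let $G=\{0,\dots,j\}^2$ and let $Z$ be the space of functions $u:G\to\R$ with $u(0)=0$, normed by $\Lip(u)$. The difference quotients embed $Z$ linearly and isometrically into some $X=\ell_\infty^N$.

Fix a nonnegative $\eta\in C_c^\infty((-1,1)^2)$ whose integer translates sum to one, and $\chi\in C_c^\infty(\R^2)$ equal to one on $[0,1]^2$. For $u\in Z$, put
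\[
k_u(y)=\chi(y/j)\sum_{p\in\Z^2}u\big(P_{[0,j]^2}(p)\big)\eta(y-p).
\]
Then $k_u=u$ on $G$, $\Lip(k_u)\le c\Lip(u)$, $|k_u|\le cj\Lip(u)$, and $k_u$ vanishes for $\|y\|\ge cj$. With $H=j$, inequality \eqref{hom} gives $\Lip(\hat k_u)\le c\Lip(u)$.

Let $A\subset Z$ be finite. For large $M$, the functions $\hat k_u+M\|\cdot\|$, $u\in A$, are the support functions of a mapping $\Phi:A\to\KK_3$, and $\kappa(\Phi)\le c$ because $\hat k_u$ is linear in $u$. Extend $\Phi$ to $\Psi$ on $X$. Restrict $\sigma_{\Psi(x)}-M\|\cdot\|$ to $G\times\{j\}$ and subtract its value at $(0,0,j)$. This defines a $cE$-Lipschitz mapping from $X$ into $Z$ which fixes $A$. A pointwise limit along a subnet of the finite sets $A$ is a $cE$-Lipschitz retraction onto $Z$.

By Theorem \ref{Thm:Lin}, there is a linear projection onto $Z$ of norm at most $cE$. Its adjoint embeds $Z^*$ into $\ell_1^N$ with distortion at most $cE$. But $Z^*$ contains the probability measures on $G$ with the transportation distance. For large $j$ this contradicts Theorem \ref{Thm:NS}.
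\end{proof}

\section{Application to the network}
\label{Sec:6}

In this section we return to \eqref{NN} and write $E_n=e_n(\R^n)$. The stability conditions of \cite{DR,HTV} imply that $\kappa$ is less than the strong monotonicity constant $\beta$ of $f$. If the constraints are only partially specified, then the threshold $\beta$ has to be replaced by $\beta/E_n$.

\begin{theorem}\label{Thm:net}
Let $f:\R^n\to\R^n$ be $L$-Lipschitz and $\beta$-strongly monotone, and let $\lambda$ be continuous with $\lambda(t)\ge\lambda^*>0$.
\begin{enumerate}
\item Let $A\subset\R^n$ and $\Phi:A\to\CC_n$. If $E_n\kappa(\Phi)<\beta$, in particular if $7\sqrt n\,\kappa(\Phi)<\beta$, then $\Phi$ has an extension for which \eqref{IQVIP} has a unique solution and \eqref{NN} is globally exponentially stable for all sufficiently large $\alpha$.
\item Let $n\ge5$ and $\beta/E_n<\kappa_0\le\beta$. Then there are a finite set $A\subset\R^n$ and $\Phi:A\to\KK_n$ with $\kappa(\Phi)=\kappa_0$ such that every extension $\Psi:\R^n\to\CC_n$ has $\kappa(\Psi)>\beta$.
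\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose an extension $\Psi$ with $\kappa=\kappa(\Psi)<\beta$. The solutions of \eqref{IQVIP} are the fixed points of
\[
h(x)=-\alpha^{-1}(I-P_{\Psi(x)})(f(x)-\alpha x).
\]
As in the proof of \cite[Theorem 3.2]{DR}, the nonexpansivity of $I-P_C$ shows that $h$ is Lipschitz with constant $q=(\sqrt{L^2-2\alpha\beta+\alpha^2}+\kappa)/\alpha$. Since $\alpha(1-q)\to\beta-\kappa$ as $\alpha\to\infty$, for large $\alpha$ we have $q<1$, and $h$ has a unique fixed point $x^*$. The network reads $\dot x=\alpha\lambda(t)(h(x)-x)$. Differentiating $\|x-x^*\|^2$, we obtain
\[
\|x(t)-x^*\|\le e^{-\alpha(1-q)\lambda^*t}\|x(0)-x^*\|.
\]

(2) Since $1\le\beta/\kappa_0<E_n$, Theorem \ref{Thm:main} provides a finite set $A$ and a mapping $\Phi:A\to\KK_n$ all of whose extensions satisfy $\kappa(\Psi)>(\beta/\kappa_0)\kappa(\Phi)$. Necessarily $0<\kappa(\Phi)<\infty$. As $D(tC,tC')=tD(C,C')$ for $t>0$, a dilation of the values makes $\kappa(\Phi)=\kappa_0$.
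\end{proof}

\begin{remark}
By Theorem \ref{Thm:Euclid}, the ratio $\kappa_0/\beta$ in (2) can be of order $n^{-1/4}$. Part (2) says that no extension satisfies the hypotheses of the known stability theorems. It does not assert that the resulting networks are unstable.
\end{remark}

\section{An example}
\label{Sec:7}

\begin{example}\label{Ex}
Let $n\ge2$ and consider the segments $S(l,r,h)=[l,r]\times\{h\}\subset\R^2\subset\R^n$. Projection onto such a segment truncates the first coordinate, and so
\[
D\big(S(l,r,h),S(l',r',h')\big)^2=\max\{|l-l'|,|r-r'|\}^2+|h-h'|^2.
\]
Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, put $A=\{\pm\mathbf e_1,\pm\mathbf e_2\}$, and define
\[
\Phi(\pm\mathbf e_1)=S(-1\pm1,1,0),\qquad\Phi(\pm\mathbf e_2)=S(-1,1\pm1,1).
\]
The values at opposite points are at distance $2$, and the other pairs are at distance $\sqrt2$. Hence $\kappa(\Phi)=1$.

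Let $\Psi$ be an extension with $\kappa=\kappa(\Psi)<\infty$. The set $C=\Psi(0)$ is compact. For every $t$, the projections of $-2\mathbf e_1+t\mathbf e_2$ onto $\Phi(\pm\mathbf e_1)$ are $0$ and $-2\mathbf e_1$. Its projection onto $C$ is within $\kappa$ of both, so the second coordinate of that projection is within $\sqrt{\kappa^2-1}$ of $0$. In the same way, using $\Phi(\pm\mathbf e_2)$, we see that the second coordinate of $P_C(2\mathbf e_1+t\mathbf e_2)$ is within $\sqrt{\kappa^2-1}$ of $1$. As $t\to\infty$, both coordinates tend to $\sigma_C(\mathbf e_2)$. Therefore $2\sqrt{\kappa^2-1}\ge1$, and
\[
E_n\ge\frac{\sqrt5}2\quad\forall n\ge2.
\]
In view of Theorem \ref{Thm:low}(1), the analogue of Kirszbraun's theorem for condition \eqref{PC} holds if and only if $n=1$.
\end{example}

\section{Conclusion}
\label{Sec:8}

We have studied the cost of extending a partially specified constraint mapping while keeping condition \eqref{PC}. Translates of a bounded set, defined on a subset of a Euclidean space, extend without loss. For general closed convex sets in $\R^n$ with $n\ge5$, the worst-case loss is exactly that of Minkowski averaging, and it grows without bound with the dimension of the domain. A bound valid for all metric domains exists precisely when $n\le2$.

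\begin{remark}
We have not determined the order of $E_n$ between $n^{1/4}$ and $n^{1/2}$. By Theorem \ref{Thm:main} and Remark \ref{rem:convex}, this is the version for convex targets of the problem of estimating the Lipschitz extension modulus of Euclidean space (see \cite{Nao}). Our proof uses three dimensions for the lines, one to separate the segments, and one for homogeneity. We do not know whether Theorem \ref{Thm:main} holds for $n=3$ or $n=4$.
\end{remark}

\end{document}
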